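\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Annual calendars and global turnpikes in the control of anthracnose with concave damage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study long-run optimal treatment in a class of nonconvex, seasonal reaction--diffusion control problems. The class contains the anthracnose model of Fotsa et al.\ with secondary infection. We assume that the reaction is concave in the infection level, that primary infection recurs every year, and that the damage is concave and nondecreasing. The treatment is chosen freely at each point, enters affinely and has a convex cost. We prove that one annual calendar is optimal on every horizon and from every initial state, up to a bounded additive loss. Without seasons it can be taken constant in time. If the marginal damage has a positive lower bound, then for all but countably many treatment prices every optimal epidemic stays near one annual cycle during all but a bounded number of years. If moreover the data are smooth in the state and the treatment cost is uniformly convex, the approach is exponential for almost every price. No smallness or controllability is assumed. The main tool uncrosses two controlled solutions without raising their total cost. Concavity of the damage cannot be dropped: for each $N$ there is a two-host model with quadratic damage in which a rotation of $N+1$ years beats all shorter ones.
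\end{abstract}

\section{Introduction}

Anthracnose affects perennial crops such as coffee and mango, so a plantation has to be treated year after year. The grower may repeat one calendar, or follow a rotation which treats some plots this year and others the next. Rotations look attractive when infection saturates, because a concentrated effort can then achieve more than a divided one. We ask whether they can do better in the long run, and what optimal treatments over many years look like.

\subsection{The anthracnose model}

FOTSA et al.\ in \cite{fotsa} describe the disease by an inhibition rate $\theta\in[0,1]$ subject to a control $u\in[0,1]$:
\begin{equation}\label{source}
\partial_t\theta=\alpha(t,x,\theta)\Bigl(1-\frac{\theta}{1-\theta_1u}\Bigr)+\operatorname{div}(A\nabla\theta),\qquad 0<\theta_1<1 .
\end{equation}
For the spatial analysis they freeze the coefficients in time and take $\alpha$ independent of $\theta$. They minimize a quadratic cost, while pointing out that a linear one would be closer to practice. FOTSA MBOGNE and THRON in \cite{mixed} add pulsed interventions. Here we keep the seasons, we allow an infection pressure $\alpha+\beta\theta$ which includes secondary infection, and we use linear or concave damage.

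\subsection{Results in the literature}

For a scalar state, DECHERT and NISHIMURA in \cite{dechert} and HARTL in \cite{hartl} show that optimal paths of nonconvex autonomous problems are monotone. Two scalar paths which meet can be exchanged, and the same idea underlies the crossing lemma of AUBRY and LE DAERON \cite{aubry}. With dispersal this exchange fails, since the maximum of two solutions is only a subsolution.

The tendency of optimal paths to stay near a steady or periodic optimum is called the turnpike property; see the survey \cite{survey}. For semilinear parabolic equations, PORRETTA and ZUAZUA in \cite{porretta} and TR\'ELAT et al.\ in \cite{tzz} prove local exponential estimates. PIGHIN in \cite{pighin} obtains such estimates for large initial data and small targets. ESTEVE-YAG\"UE et al.\ in \cite{esteve} remove smallness for controllable systems whose target is already a steady state. MAZARI and RUIZ-BALET in \cite{mazari} treat a bilinear problem for a linear equation. TR\'ELAT and ZHANG in \cite{tz} derive global turnpikes from a strict dissipativity hypothesis. Below, an inequality of that kind is proved from the structure of the model.

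Some multiplicative control problems become convex in logarithmic variables \cite{rantzer}. Saturating infection can destroy convexity, as MAI et al.\ in \cite{mai} observe for steady control of epidemics on networks. SHEFFIELD in \cite{sheffield} shows that oscillating control of transmission can beat constant control in an SEIR model. We know of no earlier result which excludes profitable rotations in a general class of nonconvex spatial models.

\subsection{Controlling anthracnose over many years}

Our hypotheses are $(H1)$--$(H3)$ below. They require concave reaction and damage, recurrent primary infection, and a pointwise affine control with convex or convexified cost. Theorem~\ref{annual} shows that an annual calendar is optimal up to a loss independent of the horizon. If the marginal damage has a positive lower bound, Theorem~\ref{turnpike} gives a global turnpike for all but countably many prices. Under the additional smoothness and uniform convexity $(H4)$, Theorem~\ref{exponential} makes it exponential for almost every price.

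These results rest on Theorem~\ref{uncross}, a substitute for the scalar exchange. It mixes two controls point by point, and the new lower state is allowed to fall below the minimum of the old ones. The comparison of prices in Theorem~\ref{turnpike} follows the lattice method of TOPKIS \cite{topkis}. The use of differentiability of the optimal value to get generic uniqueness is familiar from MA\~N\'E \cite{mane}.

\subsection{Organization of the paper}

Section~\ref{host} puts the within-host model in affine form and shows that it is not convex. Section~\ref{diffusion} specifies the diffusion model, proves the main results and gives the counterexample for quadratic damage. Section~\ref{discussion} discusses their scope.

\section{A within-host model}\label{host}

\subsection{Specification of the within-host model}

Let $\alpha,\beta\ge0$ be the rates of primary and secondary infection. With
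\[
\sigma=\frac{\theta_1}{1-\theta_1},\qquad w=\frac{(1-\theta_1)u}{1-\theta_1u}\in[0,1],
\]
the within-host part of \eqref{source} reads
\begin{equation}\label{ode}
d\theta/dt=(\alpha+\beta\theta)\bigl(1-(1+\sigma w)\theta\bigr).
\end{equation}
The right side is concave in $\theta$ and affine in $w$. From now on $w$ is the control.

The treatment cost $u$ or $u^2$ is replaced by its convex envelope $g(w)$. For the cost $u$ we have $g(w)=w$. The cost $u^2$ is already uniformly convex in $w$ if $\theta_1<1/3$. This is the classical relaxation \cite{ekeland}. It preserves the infimum for each period or horizon, because the state depends continuously on $w$ in the weak-$*$ topology. Where the envelope differs from the original cost, a value of $w$ is realized approximately by rapid alternation.

\subsection{Nonconvexity of the within-host model}\label{seasonal}

Divide the year into five seasons, each of length one after rescaling time. In \eqref{ode} take
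\begin{itemize}
\item $\alpha=R$ in the first season, with $R\ge1$ large;
\item $\alpha=s_0$ and $\sigma=3/2$, that is $\theta_1=0.6$, in the second;
\item $\beta=3$ in the fourth.
\end{itemize}
All other coefficients vanish, so treatment acts only in the second season. The fifth season is the harvest. We take $g(w)=s_0w$, and each unit of dose $\int g$ has price $k$.

At the start of the second season $\theta=1-O(e^{-R})$. Suppose first that $\theta=1$ there, and measure time in that season by $\int\alpha\,dt$. Let $q(r)$ be the dose applied during its last $r$ units, and $q=q(s_0)$. The level at the end of the season is
\[
e^{-s_0-\sigma q}+\int_0^{s_0}e^{-r-\sigma q(r)}\,dr .
\]
Since $0\le q(r)\le\min(r,q)$, this level equals
\[
a(s)=\tfrac25+\tfrac35e^{-5s/2}\qquad\text{for some } s=s(w)\in[0,q].
\]
We have $s=q$ when the dose is given at full rate at the end of the season. The level at harvest is
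\[
\varphi(s)=\bigl[1+e^{-3}(1/a(s)-1)\bigr]^{-1}.
\]
Both $\varphi''(0)=\frac34e^{-3}(6e^{-3}-1)$ and $(\varphi^2)''(0)=\frac32e^{-3}(9e^{-3}-1)$ are negative. We fix $s_0>0$ so that $\varphi''$ and $(\varphi^2)''$ are negative on $[0,s_0]$.

\begin{proposition}\label{nonconvex}
Let the damage rate be $(j_0+\mathbf 1_{\rm harvest})\theta$, with $R$ large and $j_0>0$ small. For some $k>0$, the annual controls which minimize the mean cost form a weak-$*$ disconnected set, and they do not all have the same state.
\end{proposition}

\begin{IEEEproof}
The yearly cost is $\varphi(s(w))+k\int g+o(1)$ as $R\to\infty$ and $j_0\to0$, uniformly in $w$ and $k$. By strict concavity, the value of $\varphi(s)+ks$ at $s_0/2$ exceeds the smaller endpoint value by at least a positive constant independent of $k$. Hence no minimizer has $s(w)=s_0/2$. Minimizers have $s(w)>s_0/2$ for small $k$, and $s(w)<s_0/2$ for large $k$.

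The annual controls form a weak-$*$ compact set on which $s(w)$ and the cost are continuous. The prices admitting a minimizer of either kind therefore form two closed nonempty sets which cover $(0,\infty)$, and these sets must meet. At a common price the two kinds have different states, since the state determines $w$ in the second season.
\end{IEEEproof}

\section{A diffusion model}\label{diffusion}

\subsection{Specification of the diffusion model}

Let $\Omega$ be a bounded domain of $\R^d$, or a finite set of hosts with counting measure. Write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $Q_n=(n,n+1)\times\Omega$. The model is
\begin{equation}\label{model}
\cL\theta=F(\theta,w):=f(t,x,\theta,w)+(1-\theta)K\theta,\qquad \cL=\partial_t-\mathcal D .
\end{equation}
Here $\mathcal D$ describes dispersal. The operator $K=K(t)$ has a bounded nonnegative integral kernel, possibly zero, and describes infection at a distance. A control is a measurable function $w(t,x)$ with values in a compact convex set $U\subset\R^m$. The running cost is $j(t,x,\theta)+kg(t,x,w)$, where $k>0$ is the price of treatment. All data are measurable and $1$-periodic in time, and we usually omit $(t,x)$.

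$(H1)$ The solution operators $P_{t,s}$ of $\cL y=0$ form a strongly continuous evolution family on $L^2(\Omega)$. They are positive, satisfy $P_{t,s}1=1$, and are compact for $t>s$. They are uniformly bounded on $L^1$ for $t-s\le1$, and from $L^1$ to $L^\infty$ for $t-s=1$.

$(H2)$ We have $f=f_0(\theta)+f_1(\theta)\cdot w$, with $f_0,f_1$ bounded and uniformly Lipschitz in $\theta\in[0,1]$. For every $w\in U$, $f$ is concave in $\theta$ and
\[
f(1,w)\le0,\qquad f(0,w)\ge\alpha_0(t)\ge0,\qquad \gamma:=\int_0^1\alpha_0\,dt>0 .
\]

$(H3)$ The functions $j$ and $g$ are bounded. The damage $j$ is concave and uniformly Lipschitz in $\theta$, with slopes at least $j_0\ge0$. The effort $g$ is continuous and convex in $w$.

Hypothesis $(H1)$ holds for $\mathcal D=\operatorname{div}(A\nabla)+\mathbf b\cdot\nabla$ on a Lipschitz domain with $\langle A\nabla\theta,n\rangle=0$ on the boundary, if $A(t,x)$ is bounded and uniformly elliptic and the wind $\mathbf b(t,x)$ is bounded. Indeed the kernel of $P_{t,s}$ is then at most $C(t-s)^{-d/2}e^{-|x-x'|^2/(C(t-s))}$ for $t-s\le1$ \cite{daners}. It also holds on finite sets for $(\mathcal D\theta)(x)=\sum_{x'}d(t,x,x')(\theta(x')-\theta(x))$ with bounded rates $d\ge0$. The reaction \eqref{ode} satisfies $(H2)$ if its coefficients are bounded and $\alpha(t,x)\ge\alpha_0(t)$ with $\int_0^1\alpha_0>0$.

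For an initial state $0\le\theta_0\le1$ we minimize
\[
J_T(w,\theta_0)=\int_0^T\!\!\int_\Omega\bigl(j(\theta)+kg(w)\bigr)\,dx\,dt+\Phi(\theta(T)),
\]
where $\Phi$ is any Lipschitz functional on $L^2(\Omega)$. Constants $C$ may depend on the data and on $k$, but never on $T$, $\theta_0$ or $w$.

Let $L$ be a Lipschitz constant of $f$ in $\theta$. We extend $f$ and $j$ to $1\le\theta\le2$ with slopes $-L$ and $j_0$ respectively. The extensions are concave.

\subsection{Well-posedness of the diffusion model}

A \emph{path} is a function $y(t,x)$ such that
\[
y(t)=P_{t,s}y(s)+\int_s^tP_{t,r}h(r)\,dr\qquad(s\le t),
\]
with $y$ and $h$ bounded on bounded time intervals. We then write $\cL y=h$. Solutions, subsolutions and supersolutions of \eqref{model} are understood as paths. For a locally Lipschitz function $\rho(t)$ we have $\cL(\rho y)=\rho\cL y+\rho'y$. We first record a form of Kato's inequality.

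\begin{lemma}\label{kato}
Let $y_1,y_2$ be paths and $m=\max(y_1,y_2,0)$. Let $\lambda$ equal $1$, $\frac12$ or $0$ where $y_1>y_2$, $y_1=y_2$ or $y_1<y_2$ respectively. Then
\[
m(t)\le P_{t,s}m(s)+\int_s^tP_{t,r}\Bigl[\mathbf 1_{m>0}\bigl(\lambda\cL y_1+(1-\lambda)\cL y_2\bigr)\Bigr](r)\,dr .
\]
\end{lemma}

\begin{IEEEproof}
Put $y=(y_1,y_2)$ and $h=\cL y$. For a partition $(s_i)$ of $[s,t]$, let $h_i=\int_{s_i}^{s_{i+1}}h$. Then
\[
y(s_{i+1})=P_{s_{i+1},s_i}\bigl(y(s_i)+h_i\bigr)+\rho_i ,
\]
where $\sum_i\|\rho_i\|_2$ tends to zero with the mesh, by strong continuity and dominated convergence. Let $\chi$ be convex on $\R^2$ with bounded first and second derivatives. Jensen's inequality and Taylor's formula give
\[
\chi(y(s_{i+1}))\le P_{s_{i+1},s_i}\bigl[\chi(y(s_i))+\nabla\chi(y(s_i))\cdot h_i\bigr]+C(s_{i+1}-s_i)^2+C|\rho_i| .
\]
Applying $P_{t,s_{i+1}}$, summing and refining the partition, we get
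\[
\chi(y(t))\le P_{t,s}\chi(y(s))+\int_s^tP_{t,r}[\nabla\chi(y)\cdot h](r)\,dr .
\]
Take $\chi(y)=\varepsilon\log(e^{y_1/\varepsilon}+e^{y_2/\varepsilon}+e^{1/\sqrt\varepsilon})$ and let $\varepsilon\to0$.
\end{IEEEproof}

For bounded $h$, the unique bounded path on $\R$ with $\cL y+y=h$ is
\[
Gh(t)=\int_{-\infty}^te^{s-t}P_{t,s}h(s)\,ds .
\]

\begin{proposition}\label{wp}
Assume $(H1)$ and $(H2)$.
\begin{enumerate}
\item[(i)] Every control and every initial state in $[0,1]$ give a unique solution with values in $[0,1]$. One year after its start, it is at least $\eta=\gamma e^{-L}$, and it remains so.
\item[(ii)] For a given control, a subsolution with values in $[0,1]$ which starts below a supersolution with values in $[0,2]$ stays below it.
\item[(iii)] Two solutions with the same control on $[s,t]$ differ at time $t$ by at most $Ce^{-\gamma(t-s)}$. Hence a control $w$ on $\R$ has a unique solution $\theta[w]$ on $\R$. It has every period shared by $w$ and the data.
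\item[(iv)] The maps $h\mapsto Gh$ and $w\mapsto\theta[w]$ send weak-$*$ convergent sequences in $L^\infty(\R\times\Omega)$ to sequences converging in $L^2(\Omega)$ at every time.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(i) Truncate the argument of $F$ to $[0,1]$ and use Picard iteration in $L^2$. Lemma~\ref{kato}, with $y_1=y_2$ equal to $\theta-1$ or to $-\theta$, shows that the truncation is inactive. The lower bound follows from $F\ge\alpha_0-L\theta$.

(ii) Let $y$ be the subsolution and $z$ the supersolution. We have
\begin{equation}\label{Kdiff}
(1-y)Ky-(1-z)Kz=(1-y)K(y-z)-(y-z)Kz .
\end{equation}
Thus $\cL(y-z)\le(L+K)(y-z)^+$ where $y>z$. Apply Lemma~\ref{kato} and Gronwall's inequality.

(iii) We use the scaling argument for concave operators \cite{kras}. Let $\theta,\tilde\theta$ be the solutions and $\rho(t)=1-\exp(-\int_s^t\alpha_0)$. By concavity,
\[
\cL(\rho\theta)\le\rho F(\theta,w)+(1-\rho)\alpha_0\le F(\rho\theta,w).
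\]
So $\rho\theta\le\tilde\theta$ by (ii), and by symmetry $|\theta-\tilde\theta|\le1-\rho$. We obtain $\theta[w]$ by letting the starting time tend to $-\infty$.

(iv) If $h_n\to0$ weak-$*$, then $Gh_n(t-\delta)\to0$ weakly in $L^2$. Moreover $Gh_n(t)=e^{-\delta}P_{t,t-\delta}Gh_n(t-\delta)+O(\delta)$, and $P_{t,t-\delta}$ is compact. Hence $Gh_n(t)\to0$ strongly. Now let $w_n\to w$ weak-$*$ and $\theta_n=\theta[w_n]$. Since $\theta_n=G(F(\theta_n,w_n)+\theta_n)$, every subsequence has a further subsequence converging in $L^2$ at every time. As $F$ is affine in $w$, the limit is $\theta[w]$.
\end{IEEEproof}

For a periodic control, let $D(w)$ and $E(w)$ be the time averages of $\int_\Omega j(\theta[w])$ and $\int_\Omega g(w)$. Its mean cost is $\cJ(w)=D(w)+kE(w)$. We call a $1$-periodic control \emph{annual} and put
\[
c(k)=\min\{\cJ(w):w\text{ annual}\}.
\]
The minimum is attained, because $D$ is weak-$*$ continuous and $E$ is weak-$*$ lower semicontinuous on annual controls. The function $c$ is concave. We denote a minimizer by $\bar w$ and write $\bar\theta=\theta[\bar w]$.

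\subsection{Uncrossing two controlled epidemics}

\begin{theorem}\label{uncross}
Assume $(H1)$--$(H3)$, and let $\tau$ be a period of the data. Let $w,\tilde w$ be controls on $\R$ which the time shift by $\tau$ either fixes or exchanges. Put $\theta=\theta[w]$ and $\tilde\theta=\theta[\tilde w]$. Then there are $\tau$-periodic controls $w^-,w^+$ such that $y=\theta[w^-]$ and $z=\theta+\tilde\theta-y$ satisfy, almost everywhere,
\begin{gather}
y\le\min(\theta,\tilde\theta),\qquad \theta[w^+]\le z,\label{order}\\
j(y)+j(z)\le j(\theta)+j(\tilde\theta),\qquad g(w^-)+g(w^+)\le g(w)+g(\tilde w).\label{costs}
\end{gather}
In particular $\cJ(w^-)+\cJ(w^+)\le\cJ(w)+\cJ(\tilde w)$ for every price $k$.
\end{theorem}

\begin{IEEEproof}
Let $\underline\theta=\min(\theta,\tilde\theta)$. At each $(t,x)$ define, for $0\le\xi\le\underline\theta$,
\[
\lambda(\xi)=\frac{\tilde\theta-\xi}{\theta+\tilde\theta-2\xi},\qquad
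W(\xi)=\lambda(\xi)w+(1-\lambda(\xi))\tilde w,
\]
with $\lambda\equiv\frac12$ where $\theta=\tilde\theta$. The feedback $W$ gives more weight to the control whose state is nearer to $\xi$. It is continuous in $\xi$ and takes values in $U$. It is unchanged when the two controls are exchanged, so it is $\tau$-periodic.

For a $\tau$-periodic function $y$, let $\hat y$ be its truncation to $[0,\underline\theta]$. Consider the map
\[
y\mapsto G\bigl(F(\hat y,W(\hat y))+\hat y\bigr)
\]
on $\tau$-periodic $L^2$ functions. By Proposition~\ref{wp}(iv) it is continuous and has relatively compact range. Schauder's theorem gives a bounded $\tau$-periodic path with
\[
\cL y=F(\hat y,W(\hat y))+\hat y-y .
\]

We show that $y=\hat y$. Apply Lemma~\ref{kato} to $y_1=e^t(y-\theta)$ and $y_2=e^t(y-\tilde\theta)$. Its weight is exactly $\lambda=\lambda(\underline\theta)$, and
\[
f(\underline\theta,W(\underline\theta))=\lambda f(\theta,w)+(1-\lambda)f(\tilde\theta,\tilde w).
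\]
Where $y>\underline\theta$ we therefore have
\[
\lambda\cL y_1+(1-\lambda)\cL y_2=e^t(1-\underline\theta)\bigl(K\hat y-\lambda K\theta-(1-\lambda)K\tilde\theta\bigr)\le0 .
\]
Hence $e^t(y-\underline\theta)^+(t)\le Ce^s$ for all $s\le t$, and $y\le\underline\theta$. Where $y<0$ we have $\cL(-e^ty)=-e^tF(\hat y,W(\hat y))\le0$, so the same argument gives $y\ge0$.

Set $w^-=W(y)$ and $w^+=w+\tilde w-w^-$. Both are $\tau$-periodic, and $y=\theta[w^-]$. Writing now $\lambda=\lambda(y)$, we have
\begin{align*}
\theta&=\lambda y+(1-\lambda)z,& w^-&=\lambda w+(1-\lambda)\tilde w,\\
\tilde\theta&=(1-\lambda)y+\lambda z,& w^+&=(1-\lambda)w+\lambda\tilde w.
\end{align*}
So the old states are averages of $y$ and $z$, and the new controls are averages of the old controls, with the same weights. This proves \eqref{costs}. It also gives
\begin{align*}
f(\theta,w)+f(\tilde\theta,\tilde w)&\ge\lambda f(y,w)+(1-\lambda)f(z,w)+(1-\lambda)f(y,\tilde w)+\lambda f(z,\tilde w)\\
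&=f(y,w^-)+f(z,w^+).
\end{align*}
For the term $B(\theta)=(1-\theta)K\theta$, expansion yields
\[
B(\theta)+B(\tilde\theta)-B(y)-B(z)=(\theta-y)K(\tilde\theta-y)+(\tilde\theta-y)K(\theta-y)\ge0 .
\]
Therefore $\cL z\ge F(z,w^+)$, and $0\le z\le2$. By Proposition~\ref{wp}(ii), the solution with control $w^+$ which starts from zero at time $s$ stays below $z$. Letting $s\to-\infty$ gives $\theta[w^+]\le z$. The last assertion follows since $j$ is nondecreasing.
\end{IEEEproof}

\subsection{Optimal control of the diffusion model}

Call $w$ an \emph{excursion} if $w=\bar w$ outside a bounded time interval. Its excess cost is
\[
\cE(w)=\int_\R\!\int_\Omega\bigl(j(\theta[w])-j(\bar\theta)+kg(w)-kg(\bar w)\bigr)\,dx\,dt .
\]
The integral converges by Proposition~\ref{wp}(iii). For the same reason, if a control on $[0,T]$ is extended by $\bar w$, then
\begin{equation}\label{link}
|J_T(w,\theta_0)-c(k)T-\cE(w)|\le C .
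\end{equation}
The next proposition transfers a lower bound from annual controls to all excursions.

\begin{proposition}\label{transfer}
Assume $(H1)$--$(H3)$. Let $\omega$ be convex, nondecreasing and $j_0$-Lipschitz on $[0,\infty)$, with $\omega(0)=0$. Put
\[
\Pi_n(\theta)=\omega\Bigl(\int_{Q_n}(\theta-\bar\theta)^+\Bigr)+\omega\Bigl(\int_{Q_n}(\bar\theta-\theta)^+\Bigr).
\]
If $\cJ(w)-c(k)\ge\Pi_0(\theta[w])$ for every annual $w$, then $\cE(w)\ge\sum_{n\in\mathbb Z}\Pi_n(\theta[w])$ for every excursion.
\end{proposition}

\begin{IEEEproof}
For a control of integer period $N$, let
\[
\cJ^\omega(w)=\cJ(w)-\frac1N\sum_{n=0}^{N-1}\Pi_n(\theta[w]).
\]
Suppose that $w$ has period $2N$. Apply Theorem~\ref{uncross} with $\tau=N$ and $\tilde w=w(\cdot+N)$. The functional $X(\theta)=\int_{Q_n}(\theta-\bar\theta)^+$ has a convex nondecreasing integrand, so
\[
X(z)\ge\max(X(\theta),X(\tilde\theta)),\qquad X(y)+X(z)\ge X(\theta)+X(\tilde\theta).
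\]
The same holds for $\int_{Q_n}(\bar\theta-\theta)^+$ with $y$ and $z$ exchanged. As $\omega$ is convex and nondecreasing, it follows that
\[
\Pi_n(y)+\Pi_n(z)\ge\Pi_n(\theta)+\Pi_n(\tilde\theta).
\]
The functional $\int_{Q_n}j(\theta)-\Pi_n(\theta)$ is nondecreasing in $\theta$, because $\omega$ is $j_0$-Lipschitz. By \eqref{order} and \eqref{costs}, we conclude that
\[
\cJ^\omega(w^-)+\cJ^\omega(w^+)\le2\cJ^\omega(w).
\]
Thus the period can be halved without increasing $\cJ^\omega$. By induction, $\cJ^\omega\ge c(k)$ for all controls whose period is a power of two.

Now let $w=\bar w$ outside $[-r,r]$, and let $N>r$ be a power of two. Let $w_N$ be the $2N$-periodic control equal to $w$ on $[-N,N]$. The two controls agree on $[-2N+r,N]$, so their states differ by at most $Ce^{-\gamma(N-r)}$ on $[-N,N]$. Multiply $\cJ^\omega(w_N)-c(k)\ge0$ by $2N$ and let $N\to\infty$.
\end{IEEEproof}

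\begin{theorem}\label{annual}
Assume $(H1)$--$(H3)$. For all $T$, $\theta_0$ and $w$,
\[
J_T(w,\theta_0)\ge c(k)T-C,\qquad J_T(\bar w,\theta_0)\le c(k)T+C .
\]
In particular no control, periodic or not, has a lower long-run mean cost than the annual control $\bar w$. If the data do not depend on time, $\bar w$ and $\bar\theta$ can be taken independent of time.
\end{theorem}

\begin{IEEEproof}
Proposition~\ref{transfer} with $\omega=0$ gives $\cE\ge0$, and $\cE(\bar w)=0$. The inequalities follow from \eqref{link}.

If the data do not depend on time, we continue halving the period by Theorem~\ref{uncross}. This gives minimizers of period $2^{-p}$ for every $p$. A weak-$*$ limit point is a minimizer invariant under all dyadic shifts, hence independent of time. So is its state.
\end{IEEEproof}

\begin{theorem}\label{turnpike}
Assume $(H1)$--$(H3)$ with $j_0>0$.
\begin{enumerate}
\item[(i)] If $k<k'$, every optimal annual state for $k$ lies below every optimal annual state for $k'$.
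\item[(ii)] The optimal annual state is unique if and only if $c$ is differentiable at $k$. This holds for all but countably many $k$.
\item[(iii)] For such $k$ there is a continuous, strictly increasing function $\omega$, with $\omega(0)=0$, such that every control $w$ on $[0,T]$ and its state $\theta$ satisfy
\[
\sum_{0\le n\le T-1}\omega\bigl(\tfrac12\|\theta-\bar\theta\|_{L^1(Q_n)}\bigr)\le J_T(w,\theta_0)-\inf J_T(\cdot,\theta_0)+C .
\]
\item[(iv)] For almost every $k$, one has $\omega(r)\ge r^2/C$ for $r\le|\Omega|$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Uncross a minimizer $w$ for $k$ and a minimizer $\tilde w$ for $k'$. By optimality of $\tilde w$, the control $w^-$ costs no more than $w$ at price $k'$. It costs no less at price $k$. So $\delta=D(w)-D(w^-)$ satisfies
\[
\delta/k\le E(w^-)-E(w)\le\delta/k',
\]
and $\delta\le0$. Since $y\le\theta$ and $j_0>0$, we get $\theta=y\le\tilde\theta$.

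(ii) Suppose that $c'(k)$ exists. For $0<h\le k/2$ let
\[
\rho(h)=\max_\pm\bigl(c(k)\pm hc'(k)-c(k\pm h)\bigr).
\]
Then $0\le\rho(h)=o(h)$. For $\Delta\ge0$ define
\[
\psi(\Delta)=\Delta+k\inf_{0<h\le k/2}\frac{\Delta+\rho(h)}{h}.
\]
This function is concave and continuous, has slopes at least one, and vanishes at zero.

Let $w$ be annual and $\Delta=\cJ(w)-c(k)$. The inequalities $\cJ(w)\pm hE(w)\ge c(k\pm h)$ give $h|E(w)-c'(k)|\le\Delta+\rho(h)$. In particular $E(\bar w)=c'(k)$, and
\begin{equation}\label{damage}
|D(w)-D(\bar w)|\le\psi(\Delta).
\end{equation}
Now uncross $w$ and $\bar w$. Since $\cJ(w^+)\ge c(k)$, we have $\cJ(w^-)-c(k)\le\Delta$. So \eqref{damage} also holds for $w^-$. As $y\le\min(\theta,\bar\theta)$, we have $|\theta-\bar\theta|\le(\theta-y)+(\bar\theta-y)$, and therefore
\begin{equation}\label{stability}
j_0\|\theta-\bar\theta\|_{L^1(Q_0)}\le D(w)+D(\bar w)-2D(w^-)\le3\psi(\Delta).
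\end{equation}
The case $\Delta=0$ proves uniqueness.

Suppose instead that $c$ has a corner at $k$. Approach $k$ from either side through points of differentiability. Weak-$*$ limit points of the minimizers are minimizers for $k$, with the distinct damages $c(k)-kc'(k\pm)$. Their states are therefore distinct. A concave function has at most countably many corners.

(iii) Put $\omega(r)=\psi^{-1}(j_0r/3)$. It is convex, $j_0$-Lipschitz and zero at zero, hence superadditive. So \eqref{stability} gives $\Pi_0(\theta[w])\le\Delta$ for annual $w$. By Proposition~\ref{transfer}, every excursion satisfies
\begin{equation}\label{dissip}
\cE(w)\ge\sum_{n\in\mathbb Z}\omega\bigl(\tfrac12\|\theta[w]-\bar\theta\|_{L^1(Q_n)}\bigr).
\end{equation}
Combine this with \eqref{link}, the upper bound in Theorem~\ref{annual}, and $|\theta-\theta[w]|\le Ce^{-\gamma t}$.

(iv) A concave function has a second-order expansion at almost every point. At such a point $\rho(h)\le Ch^2$. Taking $h=\min(\sqrt\Delta,k/2)$ gives $\psi(\Delta)\le C(\Delta+\sqrt\Delta)$, which proves the claim.
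\end{IEEEproof}

By (iii), an optimal epidemic is at distance more than $\varepsilon$ from $\bar\theta$ during at most $C/\omega(\varepsilon/2)$ years, whatever the horizon. Proposition~\ref{nonconvex} shows that exceptional prices do occur.

\subsection{Exponential approach to the annual cycle}

We add the following hypothesis.

$(H4)$ Uniformly in $(t,x)$, the functions $f_0,f_1,j$ have Lipschitz derivatives in $\theta\in[0,1]$, and $g(w)-g_0|w|^2$ is convex for a constant $g_0>0$.

\begin{lemma}\label{linear}
Assume $(H1)$ and $(H2)$. Let $\theta\ge\eta$ be a solution with control $w$. Let $|b|\le C$ and $b\theta\le f(\theta,w)-\alpha_0$. If $\cL\zeta=b\zeta+(1-\theta)K\zeta+h$, then for $p=1,2$,
\[
\|\zeta(t)\|_p\le Ce^{-\gamma(t-s)}\|\zeta(s)\|_p+C\int_s^te^{-\gamma(t-r)}\|h(r)\|_p\,dr .
\]
\end{lemma}

\begin{IEEEproof}
Let $S_{t,s}$ be the evolution family of the equation with $h=0$. It is positive, as one sees by adding a constant to $b$ and using Picard iteration. The path $\theta(t)\exp(-\int_s^t\alpha_0)$ is a supersolution. Since $\eta\le\theta\le1$, the norm of $S_{t,s}$ on $L^\infty$ is at most $Ce^{-\gamma(t-s)}$. For $\xi\ge0$ and $t-s\le1$,
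\[
S_{t,s}\xi\le CP_{t,s}\xi+C\int_s^tP_{t,r}KS_{r,s}\xi\,dr .
\]
By $(H1)$ and Gronwall's inequality, $S_{t,s}$ is bounded on $L^1$ and $L^2$ for these times. Since $K$ is bounded from $L^1$ to $L^\infty$, so is $S_{s+1,s}$. The exponential bound therefore holds on $L^p$, and Duhamel's formula concludes the proof.
\end{IEEEproof}

By concavity, every tangent or secant slope of $f$ at $\theta$ is at most $(f(\theta,w)-f(0,w))/\theta$. In view of \eqref{Kdiff}, the lemma thus applies to the linearization of \eqref{model}. It also applies to $\zeta=\tilde\theta-\theta$ for any path $0\le\tilde\theta\le1$, with $h=\cL\tilde\theta-F(\tilde\theta,w)$.

\begin{theorem}\label{exponential}
Assume $(H1)$--$(H4)$ with $j_0>0$. For almost every $k>0$ there are $C,\nu>0$ with the following property. For every $T$, every $\theta_0$ and every minimizer $w$ of $J_T(\cdot,\theta_0)$, with state $\theta$,
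\[
\|\theta(t)-\bar\theta(t)\|_2+\|w-\bar w\|_{L^2((t-1,t)\times\Omega)}\le C\bigl(e^{-\nu t}+e^{-\nu(T-t)}\bigr),\qquad1\le t\le T .
\]
\end{theorem}

\begin{IEEEproof}
Fix $k$ as in Theorem~\ref{turnpike}(iv).

\emph{Step 1: coercivity.} Let $\|\cdot\|$ be the norm of $L^2(\R\times\Omega)$. We show that every excursion satisfies
\begin{equation}\label{coercive}
\|w-\bar w\|^2\le C\cE(w).
\end{equation}
Put $v=w-\bar w$ and $\zeta=\theta[w]-\bar\theta$. By $(H4)$, the path $\bar\theta+\zeta/2$ solves \eqref{model} with control $\bar w+v/2$, up to a residual whose norm in $L^1(\R\times\Omega)$ is at most $C\|\zeta\|(\|\zeta\|+\|v\|)$. Lemma~\ref{linear} with $p=1$ gives the same bound for its distance to $\theta[\bar w+v/2]$. Using $(H4)$ for $j$ and $g$, we obtain
\[
0\le\cE(\bar w+v/2)\le\tfrac12\cE(w)-\tfrac14kg_0\|v\|^2+C\|\zeta\|(\|\zeta\|+\|v\|).
\]
Hence
\begin{equation}\label{semi}
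\|v\|^2\le C\cE(w)+C\|\zeta\|^2 .
\end{equation}

The argument of Proposition~\ref{wp}(iv) shows that the linear map $(\zeta(n),\cL\zeta|_{Q_n})\mapsto\zeta|_{Q_n}$ is compact from $L^2(\Omega)\times L^2(Q_n)$ to $L^2(Q_n)$. By periodicity it is the same map for all $n$. Ehrling's lemma gives, for every $\delta>0$,
\[
\|\zeta\|_{L^2(Q_n)}^2\le\delta\bigl(\|\zeta(n)\|_2^2+\|\cL\zeta\|_{L^2(Q_n)}^2\bigr)+C_\delta\|\zeta\|_{L^1(Q_n)}^2 .
\]
By Lemma~\ref{linear} with $p=2$, the terms in parentheses sum to at most $C\|v\|^2$. By \eqref{dissip} and the choice of $k$, we get $\|\zeta\|^2\le C\delta\|v\|^2+C_\delta'\cE(w)$. For small $\delta$, this and \eqref{semi} prove \eqref{coercive}.

\emph{Step 2: cutting out an interval.} Now let $w$ minimize $J_T(\cdot,\theta_0)$. Put $\epsilon(t)=\|w(t)-\bar w(t)\|_2$ on $[1,T]$ and $\epsilon=1$ elsewhere. Fix $1\le a<b\le T$. Let $\epsilon_{\rm in}=\epsilon\mathbf 1_{(a,b)}$ and $\epsilon_{\rm out}=\epsilon-\epsilon_{\rm in}$, and define
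\[
I_\bullet(t)=\epsilon_\bullet(t)+\int_{-\infty}^te^{-\gamma(t-s)}\epsilon_\bullet(s)\,ds,\qquad\bullet\in\{\rm in,out\}.
\]
For $0\le\mu\le1$ consider the excursion $w_\mu=\bar w+\mu(w-\bar w)\mathbf 1_{(a,b)}$, with state $y_\mu=\theta[w_\mu]$. Let $\tilde w_\mu$ equal $w_\mu$ on $(a,b)$ and $w$ on the rest of $[0,T]$. Let $\tilde y_\mu$ be its state from $\theta_0$.

The derivatives $\zeta=\partial_\mu y_\mu$ and $\tilde\zeta=\partial_\mu\tilde y_\mu$ vanish until time $a$. They solve the linearized equations with sources $f_1\cdot(w-\bar w)\mathbf 1_{(a,b)}$, where $f_1$ is evaluated at $y_\mu$ and $\tilde y_\mu$ respectively. All states are at least $\eta$ after time $1$, so Lemma~\ref{linear} gives
\[
\|\zeta\|_2\le CI_{\rm in}\ \text{ on }\R,\qquad
\|\tilde y_\mu-y_\mu\|_2+\|\tilde w_\mu-w_\mu\|_2\le CI_{\rm out}\ \text{ on }[1,T].
\]
By $(H4)$, $\tilde\zeta-\zeta$ solves the equation linearized along $\tilde y_\mu$, with a source whose $L^1(\Omega)$ norm is at most $CI_{\rm in}I_{\rm out}$. Writing $Z=\int_\R I_{\rm in}I_{\rm out}\,dt$ and using the lemma with $p=1$, we get
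\[
\int_1^T\|j'(\tilde y_\mu)\tilde\zeta-j'(y_\mu)\zeta\|_1\,dt\le CZ .
\]
Since $I_{\rm out}\ge1$ after time $T$, the lemma also gives $\int_T^\infty\|\zeta\|_1\,dt+\|\tilde\zeta(T)\|_2\le CZ$.

Integrate these bounds in $\mu$. The treatment costs cancel exactly, and we find
\[
|J_T(\tilde w_1,\theta_0)-J_T(\tilde w_0,\theta_0)-\cE(w_1)|\le CZ .
\]
As $\tilde w_1=w$ is a minimizer, $\cE(w_1)\le CZ$. Put $H(t)=\int_\R e^{-\gamma|t-s|}\epsilon(s)^2\,ds$. By \eqref{coercive}, the definition of $Z$ and the Cauchy--Schwarz inequality,
\[
\int_a^b\epsilon^2\,dt\le C\int_{s\in(a,b)}\int_{t\notin(a,b)}e^{-\gamma|t-s|}\epsilon(s)\epsilon(t)\,dt\,ds\le C\bigl(H(a)+H(b)\bigr).
\]

\emph{Step 3: decay.} By Fubini's theorem,
\[
\int_a^bH\,dt\le\frac2\gamma\int_a^b\epsilon^2\,dt+\frac{H(a)+H(b)}\gamma\le C\bigl(H(a)+H(b)\bigr).
\]
Fix $t$ and let $r_0=\min(t-1,T-t)$. We may assume $r_0\ge1$. The function $\Psi(r)=\int_{t-r}^{t+r}H$ satisfies $\Psi\le C\Psi'$ on $(0,r_0]$. In particular $\Psi(r_0)\le C$, because $H$ is bounded. Hence
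\[
H(t)\le e^\gamma\Psi(1)\le Ce^{-r_0/C}.
\]
By Lemma~\ref{linear}, the left side of the claimed estimate is at most $C\sqrt{H(t)}$.
\end{IEEEproof}

\subsection{Quadratic damage}

\begin{theorem}\label{rotation}
For every $N\ge1$ there is a model with two hosts, reactions of the form \eqref{ode} and linear treatment cost, with the following properties. It satisfies $(H1)$ and $(H2)$, and its damage is a weighted sum of the squared infection levels. A control of period $N+1$ has a strictly lower mean cost than every control of integer period at most $N$.
\end{theorem}

\begin{IEEEproof}
Take the host of Section~\ref{seasonal}. Add an untreated host downwind, whose level $\zeta$ satisfies
\[
d\zeta/dt=(\log2)\mathbf 1_{\rm season\,3}(\theta-\zeta)+e^{-R}\mathbf 1_{\rm season\,1}(1-\zeta).
\]
The damage is $M\theta^2+\zeta^2$ during the harvest. The first host is reset each year up to an error $O(e^{-R})$, and errors in $\zeta$ are halved each year. Thus mean costs converge as $R\to\infty$, uniformly over periodic controls. It suffices to prove the strict inequality in the limit.

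If the first host ends the second season of year $n$ at level $a(s_n)$, the least possible mean yearly cost is
\[
\bigl\langle M\varphi(s_n)^2+ks_n+\zeta_n^2\bigr\rangle,\qquad\zeta_n=\sum_{i\ge0}2^{-i-1}a(s_{n-i}),
\]
where $\langle\cdot\rangle$ is the average over $n$. On a period, $(\zeta_n)$ is the image of $(a(s_n))$ under a doubly stochastic matrix. So the second derivative of $\sum_n\zeta_n^2$ in any one variable $s_i$ is at most $2a'^2+2a''\le12$. Choose $M$ with $M(\varphi^2)''\le-12$ on $[0,s_0]$. The cost is then concave in each $s_i$. For each period, its minimum is therefore attained with $s_n=s_0x_n$ and $x_n\in\{0,1\}$.

Let $\delta=1-a(s_0)$. For such sequences, expanding the square gives the mean cost
\[
M+1+\Bigl\langle x_n\Bigl(-h+\frac{2\delta^2}3\sum_{i\ge1}2^{-i}x_{n+i}\Bigr)\Bigr\rangle,
\qquad h=M\bigl(1-\varphi(s_0)^2\bigr)+2\delta-\frac{\delta^2}3-ks_0 .
\]
Choose $k>0$ so that $h=\frac23\delta^22^{-N}$. If the period is $p\le N$, then $x_n=1$ implies $x_{n+p}=1$, and the mean cost is at least $M+1$. If we treat once every $N+1$ years, the inner sum in a treated year is $1/(2^{N+1}-1)<2^{-N}$. The mean cost is then less than $M+1$.
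\end{IEEEproof}

\section{Discussion}\label{discussion}

Under $(H1)$--$(H3)$, planning over many years reduces to planning one year, at the price of a bounded loss. This holds for any heterogeneity and wind allowed by these hypotheses, and with saturating secondary infection. The annual problem itself need not be convex. When $j_0>0$, its optimal infection level is nondecreasing at every point as treatment becomes dearer. It is unique except at the corners of $c(k)$, where it jumps.

The shape of the damage matters. Squaring the infection level is often regarded as a technical convenience. Theorem~\ref{rotation} shows that, in the presence of secondary infection, it can make arbitrarily long rotations profitable, which never happens with linear damage.

Several cases are not covered. The uncrossing mixes two controls with weights which vary in space. It therefore does not apply when the whole plantation must receive the same dose, and we have not treated controls on dispersal or on the kernel of $K$. Without recurrent primary infection the initial state need not be forgotten. Finally, our results establish the existence and the role of the optimal annual calendar, but they do not give an algorithm for computing it.

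\end{document}
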